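# Lower Bounds for a Large-step Infeasible-interior-point Method for the $P_*$-matrix LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The large-step method of Potra and Sheng solves $P_*(\kappa)$-matrix linear complementarity problems of order $n$ from a "big M" starting point in $O((1+\kappa)^2nL)$ iterations, where $e^{-L}$ is the accuracy. Problems are constructed on which it needs $\Omega((1+\kappa)^2nL)$ iterations, so that the bound is sharp in $\kappa$, $n$ and $L$ simultaneously. With $\Lambda=\ln((1+4\kappa)n)$, the construction requires $\kappa\gtrsim\Lambda^9$, $n\gtrsim\Lambda^4$ and $\Lambda\lesssim L\lesssim n/\Lambda^2$. In the same range, a constant centering parameter leads to worst-case complexity $\Theta(\kappa^3n^2L)$. Moreover, any method that takes straight steps in a fixed two-sided neighborhood of the infeasible central path, never increasing the path parameter, needs $\Omega(\kappa^{3/2}nL)$ steps. For monotone problems and $\ln n\lesssim L\lesssim n$, the bound $O(nL)$ of the large-step method is also attained.

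**Key Words:** linear complementarity problems, $P_*$-matrices, infeasible central path, interior-point algorithm, lower complexity bounds.

**Abbreviated Title:** Lower bounds for a large-step method.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for vectors $x,s$ with

$$s=Mx+q,\qquad x\ge0,\qquad s\ge0,\qquad x^Ts=0.\tag{1.1}$$

Following Kojima, Megiddo, Noma and Yoshise [4], we call $M$ a $P_*(\kappa)$-matrix, $\kappa\ge0$, if

$$x^TMx\ge-4\kappa\sum_{i=1}^n\max\{x_i[Mx]_i,0\},\qquad\forall x\in\mathbb R^n.\tag{1.2}$$

The case $\kappa=0$ is the monotone LCP. Let $e$ be the vector of ones. We call the problem *normalized* if it has a solution $(x^*,s^*)$ and

$$\|Me\|_\infty\le1,\qquad\|q\|_\infty\le1,\qquad\|(x^*,s^*)\|_\infty\le1.\tag{1.3}$$

Then $x^0=s^0=e$ is a "big M" starting point in the sense of [8, (3.15)]. Throughout the paper $n\ge3$, $\epsilon$ is the required accuracy, and

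$$K=1+4\kappa,\qquad\Lambda=\ln(Kn),\qquad L=\ln(1/\epsilon).$$

Potra and Sheng [8], building on the scheme of Wright and Zhang [12], gave a large-step algorithm that needs $O(K^2nL)$ iterations from such a point when $L\ge\ln n$. The same order holds for a predictor-corrector method [9]. Lee and Yun [5] recently obtained it for a class of full-Newton step infeasible methods, and report it as the best order known for such methods. Their algorithms reduce the path parameter by a prescribed factor. The algorithm of [8], on the other hand, does not know $\kappa$ and always takes the longest admissible step, so its bound might be far too pessimistic. Indeed, for the feasible central path, Ma, Végh and Vladu [6] have shown that a finer analysis of Newton steps lowers the classical dependence on $K$ from linear to $\sqrt K$, at the price of a higher power of $n$.

Lower bounds are known mainly for linear programming. Todd and Ye [11] showed that a class of long-step methods may need $\Omega(n^{1/3})$ iterations, and long central paths were constructed in [1], [2]. For infeasible methods, Gu and Roos [3] showed that a parameter measuring the size of the path, which enters the $O(nL)$ analysis, can be as large as its known bound. These results do not address the dependence on $\kappa$.

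In this paper we prove that the bound of [8] cannot be improved for that algorithm. Suppose that

$$\kappa\ge C_0\Lambda^9,\qquad n\ge C_0\Lambda^4,\qquad C_0\Lambda\le L\le\frac{n}{C_0\Lambda^2},\tag{1.4}$$

where $C_0$ depends only on the fixed parameters of the algorithm. For example, we may take $\kappa=n^a$ and $L=n^b$ with $a>0$, $0<b<1$ and $n$ large. We construct a normalized $P_*(\kappa)$-matrix LCP on which the algorithm takes $\Theta(\kappa^2nL)$ iterations. With a constant centering parameter it takes $\Theta(\kappa^3n^2L)$ iterations on the same problem, and no choice of centering parameters can do better than $\Omega(\kappa^{3/2}nL)$. A simpler example gives the lower bound $\Omega(KnL)$ for the original algorithm, for every $\kappa\ge0$ and $C_0\Lambda\le L\le n/C_0$.

The proof has two parts. First, a damped Newton method pays *quadratically* for the oscillations of a single component of the path. Second, one component can oscillate $\Omega(\kappa^{3/2}n)$ times while the path parameter is halved. To achieve this we make the path compute the binary digits of its own parameter, in the manner of a successive-approximation converter. A maximum principle, similar to the no-gain property of resistor networks, prevents $\kappa$ from being multiplied at each digit. The last digit is then fed into an iterated tent map. This final device is classical; compare the exponential examples of Murty [7] and the sawtooth functions of Telgarsky [10].

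## 2 The Large-step Algorithm and Its Trajectories

Consider a normalized problem. Put $r=s-Mx-q$ and $r^0=e-Me-q$, and write $X,S$ for the diagonal matrices formed from $x,s$. We recall Algorithm 2.1 of [8], started at $(x,s,\tau)=(e,e,1)$. Its points satisfy

$$r=\tau r^0,\qquad Xs\ge\alpha\tau e,\qquad\|Xs-\tau e\|\le\beta\tau,\tag{2.1}$$

where $\alpha$ and $\beta$ vary in fixed intervals $[\alpha_{\min},\alpha_{\max}]\subset(0,1)$ and $[\beta_{\min},\beta_{\max}]\subset(0,\infty)$. A step in iteration $k$ solves

$$S^k\Delta x+X^k\Delta s=\lambda\tau e-Xs,\qquad M\Delta x-\Delta s=(1-\lambda)r,\tag{2.2}$$

and moves to

$$(x^+,s^+,\tau_+)=\bigl(x+\theta\Delta x,\ s+\theta\Delta s,\ (1-(1-\lambda)\theta)\tau\bigr).$$

Here $\theta\in[0,1]$ is the largest number for which the whole segment satisfies (2.1). Given $0<\rho<\bar\rho<1$ and an integer $I\ge0$, an iteration proceeds as follows.

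- From $(x,s)=(x^k,s^k)$ a *fast step*, with $\lambda=0$, is tried. It is accepted if $\tau_+\le\rho\tau$.
- Otherwise a *main safe step*, with $\lambda\in(0,1)$, is taken from $(x^k,s^k)$.
- At most $I$ further steps reuse the matrix of (2.2). They are accepted only if $\tau_+\le\bar\rho\tau$.

The algorithm stops when $\max\{x^Ts/n,\|r\|\}\le\epsilon$. The complexity results of [8] use the centering rule [8, (3.8)], which for our starting point reads

$$1-\lambda=\frac{(\omega-1)\beta}{\sqrt n+\alpha Z+\omega\beta},\qquad Z=\frac{\|X^{1/2}S^{-1/2}r\|}{\sqrt\tau},\tag{2.3}$$

with a fixed $\omega>1$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the fixed parameters of the algorithm and on the number $\Gamma$ below, but never on $n,\kappa,L$ or $I$. We use the following known facts.

**Lemma 2.1** ([8, Lemmas 2.2 and 3.3, Corollary 3.6]) *For a normalized $P_*(\kappa)$-matrix LCP we have $Z\le CKn$ at every iterate. A main safe step satisfies*

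$$\frac{\tau_+}{\tau}\le1-\frac{c\,\lambda(1-\lambda)}{K\,[\,1+(1-\lambda)(\sqrt n+Z)\,]^2}.$$

*With the rule (2.3), the algorithm stops after at most $CK^2n(L+\ln n)$ iterations.*

Our main lower bounds hold in a larger neighborhood. For $\Gamma\ge1$ define

$$\mathcal W=\{(x,s,\tau)\ge0:\ \tau\le1,\quad s=Mx+q+\tau r^0,\quad\Gamma^{-1}\tau e\le Xs\le\Gamma\tau e\}.$$

A *trajectory* is a polygonal line in $\mathcal W$ that starts at $(e,e,1)$ and along which $\tau$ is nonincreasing. Its segments are called steps. A step is *long* if $\tau_+\le\bar\rho\tau$, and *short* otherwise. For $0<\sigma\le1$, it is a *$\sigma$-step* if

$$S(x^+-x)+X(s^+-s)\le\frac{\tau-\tau_+}{\sigma}\,e.\tag{2.4}$$

With $\Gamma=\max\{1/\alpha_{\min},1+\beta_{\max}\}$, the algorithm generates a trajectory. Only main safe steps can be short, so there is at most one short step per iteration. For a main safe step, the left side of (2.4) equals $\theta(\lambda\tau e-Xs)\le\theta\tau e$, while $\tau-\tau_+=(1-\lambda)\theta\tau$. Hence it is a $\sigma$-step for every $\sigma\le1-\lambda$.

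We say that the problem has *oscillation at least $V$* on $[\tau',2\tau']\subset(0,1)$ if there are an index $i$ and a number $\gamma>0$ with the following property. The function

$$\varphi=\frac{x_i}{x_i+\gamma s_i}$$

has total variation at least $V$ along every continuous curve in $\mathcal W$ on which $\tau$ goes monotonically from $2\tau'$ to $\tau'$.

The next lemma shows that a change of $\varphi$ causes a loss of centrality, which has to be made up by the linear part of the step.

**Lemma 2.2** *If $x_i,s_i,x_i^+,s_i^+$ are positive, then the corresponding values of $\varphi$ satisfy*

$$(\varphi^+-\varphi)^2\le\frac{s_i(x_i^+-x_i)+x_i(s_i^+-s_i)}{x_is_i}+\ln\frac{x_is_i}{x_i^+s_i^+}.\tag{2.5}$$

**Proof.** With $a=x_i^+/x_i$ and $b=s_i^+/s_i$ we have

$$|\varphi^+-\varphi|=\frac{\gamma x_is_i|a-b|}{(x_i+\gamma s_i)(ax_i+b\gamma s_i)}\le\frac{|a-b|}{a+b}.$$

Applying $\ln z\le z-1$ twice gives

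$$\frac{(a-b)^2}{(a+b)^2}=1-\frac{4ab}{(a+b)^2}\le2\ln\frac{a+b}2-\ln(ab)\le a+b-2-\ln(ab).\qquad\square$$

**Lemma 2.3** *Let $J=\ln2/\ln(1/\bar\rho)$. Suppose that the problem has oscillation at least $V\ge2J+4$ on $[\tau',2\tau']$. Consider a trajectory that reaches $\tau\le\tau'$, and let $N$ be the number of its short steps that lie entirely over this interval. Then $N\ge V/2$. If all these steps are $\sigma$-steps, then $N\ge c\,\sigma V^2$.*

**Proof.** The part of the trajectory over the interval consists of the $N$ short steps, at most $J$ long steps, and at most two incomplete steps. On a segment, $\varphi$ is a quotient of affine functions with values in $[0,1]$. It is therefore monotone, with variation at most one. Summing over the $N$ short steps, we get

$$\sum|\varphi^+-\varphi|\ge V-J-2\ge V/2.$$

In particular $N\ge V/2$.

Now suppose that these steps are $\sigma$-steps, and sum (2.5) over them. The first term on the right is at most $\Gamma(\tau-\tau_+)/(\sigma\tau')$, and these bounds add up to at most $\Gamma/\sigma$. The short steps form at most $J+1$ runs of consecutive steps. In each run the logarithms telescope to at most $\ln(2\Gamma^2)$. By the Cauchy–Schwarz inequality,

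$$V^2/4\le N\bigl[\Gamma/\sigma+(J+1)\ln(2\Gamma^2)\bigr]\le CN/\sigma.\qquad\square$$

## 3 A Family of Problems

We define $M$, $q$ and an auxiliary vector $d\ge0$ by listing the components of the affine map

$$(x,t)\longmapsto Mx+q+td.$$

Each component of $x$ receives its own name, and a bar over that name denotes the corresponding component of the map. The construction depends on integers $H\ge1$, $m\ge2$ and $F\ge0$. For $l=1,\dots,H$ put

$$T_l=4^l,\qquad c_l=\tfrac18\sqrt{KnT_l/\Gamma}.$$

The $l$-th group of oscillations will occur for $t\in[T_l,2T_l]$.

**The supply block.** It has variables $u_1,\dots,u_{n_0}$ and $h_1,\dots,h_H$, with

$$\bar u_j=u_j,\qquad\bar h_l=h_l-h_{l-1}+c_l,\qquad\text{where }\ h_0:=\frac{\sqrt{Kn}}{2n_0}\sum_{j=1}^{n_0}u_j.\tag{3.1}$$

We write $g_l=\bar h_l/c_l$. This affine function of $x$ will be close to zero for $t\in[T_l,2T_l]$ and equal to one at the solution.

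For each $l$ there are also a counter and a folding block. In describing them we omit the index $l$, so that $T=T_l$ and $g=g_l$.

**The counter.** For $0\le i<m$ and $i<j<m$ put

$$\eta_i=\frac1{100(i+1)^2},\qquad R_i=2^i\eta_i,\qquad\nu_i=\frac{10^{10}\,\Gamma T}{(i+1)^4},$$

$$b_{ij}=\frac{\min\{j-i,\,m-j\}^2}{(i+1)^2},\qquad a_{ij}=1+b_{ij},\qquad\xi=2^m(2-t/T).$$

The variables are $y_i,p_i,v_{ij},z_{ij}$, and

$$\bar y_i=\nu_i\Bigl[R_iy_i+2^i-\xi+\sum_{j>i}2^jv_{ij}+2^mp_i\Bigr],\tag{3.2a}$$

$$\bar p_i=\nu_i2^m\bigl[\eta_ip_i+1-2g-y_i\bigr],\tag{3.2b}$$

$$\bar v_{ij}=\nu_i2^j\Bigl[\tfrac1{100}b_{ij}v_{ij}+z_{ij}-(y_i-\tfrac12)-a_{ij}(y_j-\tfrac12)\Bigr],\tag{3.2c}$$

$$\bar z_{ij}=\nu_i2^j\bigl[1-v_{ij}\bigr].\tag{3.2d}$$

The variable $y_i$ will approximate the $i$-th binary digit of $\xi$. The pair $v_{ij},z_{ij}$ supplies (3.2a) with a copy of the $j$-th digit. The variable $p_i$ limits $y_i$ from above and switches it off when $g=1$.

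The definitions give at once

$$\eta_i\le\frac{b_{ij}}{100},\qquad\sum_{j>i}\frac1{b_{ij}}\le4(i+1)^2,\tag{3.3a}$$

$$a_{ij}\le\frac{(j+1)^2}{(i+1)^2},\qquad\frac{a_{ij}^2}{b_{ij}}=b_{ij}+2+\frac1{b_{ij}}\le4(i+1)^2(m-j)^2.\tag{3.3b}$$

**The folding block.** For $0\le j\le F$ let $A_j=3\sqrt{\Gamma T}\,(2^{F-j+2}-2)$. The variables are $f_0,\dots,f_F$, and

$$\bar f_j=f_j-w_j,\tag{3.4a}$$

where the affine functions $w_j$ are defined by

$$w_0=4A_0(y_0-\tfrac12),\qquad w_{j+1}=2f_j-w_j-A_j/2.\tag{3.4b}$$

Finally, $n_0=n-H(m^2+m+F+2)$, so that there are $n$ variables in all. We assume that $n_0\ge n/2$. The parameter $t$ occurs only in (3.2a), with a positive coefficient, so indeed $d\ge0$.

**Lemma 3.1** *The LCP with these data $M,q$ has a solution with $d^Tx^*=0$ and $\|x^*\|_\infty\le C(m^2+2^F\sqrt{T_H})$.*

**Proof.** Put $t=0$, so that $\xi=2^{m+1}$. Set all variables $u,h,y,v,z$ to zero, and $p_i=1/\eta_i$. Then $g=1$ and $\bar u_j=\bar p_i=0$, while $\bar h_l,\bar y_i,\bar v_{ij},\bar z_{ij}$ are positive. Define successively $f_j=\max\{w_j,0\}$. Then $\bar f_j\ge0$, $f_j\bar f_j=0$ and $w_{j+1}=|w_j|-A_j/2$. Hence $|w_j|\le2A_0$ for all $j$. $\square$

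The next lemma provides a "big M" starting point whose residual is almost proportional to $d$.

**Lemma 3.2** *Let $M$ be any $P_*(\kappa)$-matrix, let $d\ge0$, and let (1.1) have a solution with $d^Tx^*=0$. Let $Q\ge1$ bound the $\infty$-norms of $M,q,x^*,s^*$. Then a positive diagonal scaling of $x$ and $s$ turns (1.1) into a normalized $P_*(\kappa)$-matrix LCP. Every point of its neighborhood $\mathcal W$ satisfies, in the original variables and with $t=2Q^3\tau$,*

$$\Gamma^{-1}te\le Xs\le\Gamma te,\qquad0\le s-(Mx+q+td)\le(2t/Q)\,e.\tag{3.5}$$

**Proof.** Put $t_0=2Q^3$, $\tilde x_i=1/(d_i+1/Q)$ and $\tilde s_i=t_0/\tilde x_i$. In the variables $\tilde X^{-1}x$ and $\tilde S^{-1}s$, the data become $\tilde XM\tilde X/t_0$ and $\tilde S^{-1}q$. The new matrix again satisfies (1.2).

We have $\tilde x\le Qe$, with $\tilde x_i=Q$ whenever $x_i^*>0$, and $\tilde s\ge2Q^2e$. Thus $x^*\le\tilde x$, and the vectors $|M\tilde x|$, $|q|$, $s^*$ are at most $\tilde s$. This proves (1.3).

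The first part of (3.5) follows from $\tilde X\tilde s=t_0e$. The linear equation defining $\mathcal W$ gives

$$s-(Mx+q+td)=\tau\,(2Q^2e-M\tilde x-q).$$

Since $\|M\tilde x+q\|_\infty\le2Q^2$, the second part follows. $\square$

## 4 Technical Results

In this section the constants depend only on $\Gamma$. We first verify (1.2).

Fix an arbitrary vector $\dot x\in\mathbb R^n$. A dot over a variable, or over an affine function of $x$, denotes the value of its linear part at $\dot x$. The numbers $\dot x_i[M\dot x]_i$ are called *products*. Let $\Pi$ be the sum of all positive products, and $\Pi_l$ the sum of the positive products in the $l$-th counter. We begin with the maximum principle mentioned in the introduction.

**Lemma 4.1** *In the $l$-th counter we have, for $0\le i<m$,*

$$|\dot y_i|\le\max\Bigl\{2|\dot g|,\ \max_{j>i}a_{ij}|\dot y_j|\Bigr\}+\sqrt{\frac{\Pi_l}{\nu_iR_i}}.\tag{4.1}$$

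*Consequently,*

$$T\dot y_i^2\le C\bigl[(m-i)^4\,T\dot g^2+(i+1)^6\,2^{-i}\,\Pi_l\bigr].\tag{4.2}$$

**Proof.** Replacing $\dot x$ by $-\dot x$ does not change the products. So we may assume that $\dot y_i$ exceeds the maximum in (4.1) by some $\zeta>0$. In particular $\zeta\le\dot y_i$.

If $\dot v_{ij}<0$, then the products belonging to $v_{ij}$ and $z_{ij}$ have the sum

$$\nu_i2^j\dot v_{ij}\bigl(\tfrac1{100}b_{ij}\dot v_{ij}-\dot y_i-a_{ij}\dot y_j\bigr)\ge\nu_i\zeta\,2^j|\dot v_{ij}|.$$

If $\dot p_i<0$, then the product belonging to $p_i$ is

$$\nu_i2^m\dot p_i(\eta_i\dot p_i-2\dot g-\dot y_i)\ge\nu_i\zeta\,2^m|\dot p_i|.$$

Add all these expressions to $\zeta/\dot y_i$ times the product belonging to $y_i$, that is, to

$$\nu_i\zeta\Bigl(R_i\dot y_i+\sum_{j>i}2^j\dot v_{ij}+2^m\dot p_i\Bigr).$$

The negative terms are cancelled, so the total is at least $\nu_iR_i\zeta^2$. On the other hand, the total is a combination of distinct products with coefficients in $[0,1]$, so it is at most $\Pi_l$. This proves (4.1).

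Let $Y_i=(i+1)^2|\dot y_i|$. By (3.3b) and $\nu_iR_i\ge2^iT/(i+1)^6$, inequality (4.1) implies

$$Y_i\le\max\Bigl\{2m^2|\dot g|,\ \max_{j>i}Y_j\Bigr\}+(i+1)^52^{-i/2}\sqrt{\Pi_l/T}.$$

Downward induction on $i$, together with $j+1\le(i+1)(j-i+1)$, gives

$$Y_i\le2m^2|\dot g|+\sum_{j\ge i}(j+1)^52^{-j/2}\sqrt{\Pi_l/T}\le2m^2|\dot g|+C(i+1)^52^{-i/2}\sqrt{\Pi_l/T}.$$

Since $m/(i+1)\le m-i$, we obtain (4.2). $\square$

**Lemma 4.2** *There is a constant $C_1\ge1$ such that*

$$\dot x^TM\dot x\ge-\Bigl\{\frac K4+C_1\Bigl[\frac{2^m}n+m^9+4^F\Bigl(1+\frac{m^4}n\Bigr)\Bigr]\Bigr\}\,\Pi.\tag{4.3}$$

**Proof.** Let $U=\sum_j\dot u_j^2\le\Pi$. Since $n_0\ge n/2$, we have $\dot h_0^2\le KU/2$. Also

$$2\dot h_l(\dot h_l-\dot h_{l-1})=\dot h_l^2-\dot h_{l-1}^2+c_l^2\dot g_l^2.$$

Therefore the sum $\Sigma_0$ of the products in the supply block satisfies

$$\Sigma_0\ge\Bigl(1-\frac K4\Bigr)U+\frac{Kn}{128\,\Gamma}\sum_lT_l\dot g_l^2.\tag{4.4}$$

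As $\Sigma_0\le\Pi$, it follows that

$$\Sigma_0\ge-K\Pi/4,\qquad\sum_lT_l\dot g_l^2\le160\,\Gamma\,\Pi/n.\tag{4.5}$$

Next we add the products of one counter. The terms $\dot y_i\dot p_i$, $\dot y_i\dot v_{ij}$ and $\dot v_{ij}\dot z_{ij}$ cancel, leaving

$$\sum_i\nu_i\Bigl[R_i\dot y_i^2+2^m(\eta_i\dot p_i^2-2\dot g\dot p_i)+\sum_{j>i}2^j\bigl(\tfrac1{100}b_{ij}\dot v_{ij}^2-a_{ij}\dot y_j\dot v_{ij}\bigr)\Bigr].$$

Minimizing over $\dot p_i$ and $\dot v_{ij}$ and using (3.3b), we see that this is at least

$$-\sum_i\frac{\nu_i}{\eta_i}\Bigl[2^m\dot g^2+\sum_{j=0}^{m-1}2^j(m-j)^2\dot y_j^2\Bigr]\ge-C\bigl[2^mT\dot g^2+m^9\,\Pi_l\bigr].\tag{4.6}$$

The last inequality uses $\sum_i\nu_i/\eta_i\le CT$, the bound (4.2), and $\sum_j2^j(m-j)^6\le C2^m$.

In a folding block we have $4\dot f_j(\dot f_j-\dot w_j)=\dot w_{j+1}^2-\dot w_j^2$. By (4.2), the sum of its products is at least

$$-\dot w_0^2/4=-4A_0^2\dot y_0^2\ge-C\,4^F\bigl[m^4T\dot g^2+\Pi_l\bigr].\tag{4.7}$$

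Sum (4.6) and (4.7) over $l$, and apply (4.5) and $\sum_l\Pi_l\le\Pi$. $\square$

We now fix the parameters, assuming (1.4) with $C_0$ sufficiently large. Let $m$ and $F$ be the largest integers such that

$$2^m\le\frac{Kn}{8C_1},\qquad4^F\le\frac K{16C_1}.\tag{4.8}$$

Then $2\le m\le2\Lambda$, $0\le F\le\Lambda$, $m^4\le n$ and $C_1m^9\le K/8$. For every $H\le L$ we have $n_0\ge n/2$. The expression in braces in (4.3) is at most $5K/8\le4\kappa$. Hence **$M$ is a $P_*(\kappa)$-matrix.**

The coefficients in (3.1), (3.2) and (3.4), and the solution of Lemma 3.1, are bounded by a fixed power of $KnT_H$. Thus Lemma 3.2 applies with

$$Q=(KnT_H)^{C_2}\ge4nT_H$$

for some constant $C_2\ge2$. Choose

$$H=\lfloor L/(10C_2)\rfloor.$$

Since $L\ge C_0\Lambda$, we have $H\ge cL$ and $3\ln Q+\ln\Gamma\le L$. The intervals $T_l\le t\le2T_l$ therefore correspond to $H$ disjoint intervals

$$[\tau_l',2\tau_l']\subset(\Gamma\epsilon,1),\qquad\tau_l'=T_l/(2Q^3).\tag{4.9}$$

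It remains to estimate the oscillation of the normalized problem on these intervals. We work in the original variables, at points of $\mathcal W$ with $T\le t\le2T$, where $T=T_l$. By (3.5), every component satisfies

$$x_i>0,\qquad-\frac1n\le s_i-\frac1n\le\bar x_i\le s_i,\qquad x_i\bar x_i\le x_is_i\le2\Gamma T.\tag{4.10}$$

**Lemma 4.3** *At these points $|g_l|\le128\,\Gamma^2/n$.*

**Proof.** We may assume that $n\ge64\Gamma$, so that $c_l\ge2$. From $u_j(u_j+1/n)\ge T/\Gamma$ we get

$$u_j\ge\sqrt{T/\Gamma}-1/n\ge\tfrac78\sqrt{T/\Gamma}.$$

Hence $h_0\ge7c_l/2$. Adding the inequalities $\bar h_k\ge-1/n$ for $k\le l$, and using $c_1+\dots+c_l\le2c_l$, gives

$$h_l\ge h_0-2c_l-1\ge c_l.$$

Thus $-1/n\le\bar h_l\le2\Gamma T/c_l$, and division by $c_l$ proves the claim. $\square$

In particular, (1.4) ensures that $|g|\le\eta_i/4$ for all $i<m$.

Call $\xi\in(0,2^m)$ *regular* if, for each $i<m$, its distance from every odd multiple of $2^i$ in $(0,2^m)$ is at least $3R_i$.

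**Lemma 4.4** *Suppose that $\xi$ is regular and $\lfloor\xi\rfloor=\sum_{i<m}2^i\chi_i$, with $\chi_i\in\{0,1\}$. Then*

$$|y_i-\chi_i|\le2\eta_i,\qquad0\le i<m.$$

**Proof.** Put $\delta_i=2\Gamma T/\nu_i$. Since $(i+1)^8\le5\cdot10^5\cdot2^i$ for all $i\ge0$, we have

$$\delta_i\le\eta_iR_i=2^i\eta_i^2.\tag{4.11}$$

Each line of (3.2) has the form $\bar x=\nu_iW[B]$, where $x$ is a variable and $W\in\{1,2^j,2^m\}$. We call $B$ the *bracket* of $x$. By (4.10),

$$WB\ge-\delta_i/n,\qquad WxB\le\delta_i.\tag{4.12}$$

We use downward induction on $i$, and assume the assertion for all $j>i$.

*First we show that $y_i\le1+2\eta_i$.* If $y_i\ge1$, then its bracket is at most $\delta_i$. Hence $2^mp_i\le\xi-2^i+\delta_i\le2^m$. The lower bound on the bracket of $p_i$ now gives

$$y_i\le1+\eta_i+2|g|+\eta_i^2\le1+2\eta_i.$$

*Next we show that $v_{ij}$ is close to $\chi_j$.* Write $b=b_{ij}$ and

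$$\psi=(y_i-\tfrac12)+a_{ij}(y_j-\tfrac12).$$

We know that $|y_i-\frac12|\le\frac12+2\eta_i$. By the induction hypothesis and (3.3a),

$$(2\chi_j-1)\psi\ge(1+b)(\tfrac12-2\eta_j)-\tfrac12-2\eta_i\ge0.44\,b.$$

If $\chi_j=0$, the bracket of $v_{ij}$ is at least $b/3$, so that $0\le2^jv_{ij}\le3\delta_i/b$.

Suppose that $\chi_j=1$. From (3.2d) we get $2^j(v_{ij}-1)\le\delta_i/n$, and in particular $v_{ij}\le2$. The lower bound on the bracket of $v_{ij}$ yields

$$z_{ij}\ge0.44\,b-0.02\,b-\eta_i^2\ge b/3.$$

Applying (4.12) to $z_{ij}$, we obtain $2^j(1-v_{ij})\le3\delta_i/b$.

Since $b\le m^2\le n$, in both cases $2^j|v_{ij}-\chi_j|\le3\delta_i/b$. By (3.3a) and (4.11),

$$\sum_{j>i}2^j|v_{ij}-\chi_j|\le12(i+1)^2\delta_i\le R_i/8.\tag{4.13}$$

*Finally we determine $y_i$.* Let $D=\xi-2^i-\sum_{j>i}2^j\chi_j$. By (4.13), the bracket of $y_i$ differs from $R_iy_i+2^mp_i-D$ by at most $R_i/8$.

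If $\chi_i=0$, regularity gives $D\le-3R_i$. The bracket is then at least $R_i$, so $y_i\le\delta_i/R_i\le\eta_i$.

If $\chi_i=1$, regularity gives $D\ge3R_i$, and therefore

$$2^mp_i\ge3R_i-(1+2\eta_i)R_i-R_i/8-\delta_i\ge R_i.$$

The bracket of $p_i$ is then at most $\delta_i/R_i\le\eta_i$. Thus $y_i\ge1-2|g|-\eta_i\ge1-2\eta_i$. This completes the induction. $\square$

**Lemma 4.5** *On each interval (4.9), the problem has oscillation at least*

$$V=2^{m+F-3}\ge cK^{3/2}n.$$

**Proof.** Consider a curve in $\mathcal W$ on which $t$ goes monotonically from $2T$ to $T$. Then $\xi$ goes monotonically from $0$ to $2^m$. Call a subarc a *$j$-sweep* if $w_j\ge A_j$ at one of its ends and $w_j\le-A_j$ at the other.

The set of nonregular values of $\xi$ has measure at most

$$\sum_{i<m}2^{m-i-1}\cdot6R_i=3\cdot2^m\sum_{i<m}\eta_i\le2^m/20.$$

Consider the $2^{m-1}$ pairs of intervals $(2k,2k+1)$, $(2k+1,2k+2)$ in $(0,2^m)$. In at least $2^{m-2}$ of these pairs, both intervals contain a regular value. By Lemma 4.4, $y_0\le1/4$ at the first value and $y_0\ge3/4$ at the second. So there are $2^{m-2}$ nonoverlapping $0$-sweeps.

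For $j<F$ we have

$$w_{j+1}=f_j+\bar f_j-A_j/2,\qquad A_{j+1}=A_j/2-3\sqrt{\Gamma T}.$$

By (4.10), $f_j+\bar f_j\ge|w_j|-2/n$. Hence $w_{j+1}\ge A_{j+1}$ at both ends of a $j$-sweep. At some interior point of the sweep $w_j=0$. There $f_j=\bar f_j\le\sqrt{2\Gamma T}$, so that $w_{j+1}\le-A_{j+1}$. Each $j$-sweep therefore splits into two $(j+1)$-sweeps, and there are $2^{m+F-2}$ nonoverlapping $F$-sweeps.

Let $i$ be the index of the variable $f_F$. Then $w_F-1/n\le x_i-s_i\le w_F$ and $A_F=6\sqrt{\Gamma T}$. At one end of an $F$-sweep $x_i\ge5\sqrt{\Gamma T}$, and at the other $s_i\ge5\sqrt{\Gamma T}$. Since $x_is_i\le2\Gamma T$, the function $x_i/(x_i+s_i)$ is at least $0.9$ at the first end and at most $0.1$ at the second. Its total variation is thus at least $2^{m+F-3}$. In the normalized variables this function has the form of $\varphi$, for a suitable $\gamma>0$. The lower bound on $V$ follows from the choice (4.8). $\square$

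## 5 Lower Complexity Bounds

We can now prove the main result.

**Theorem 5.1** *Given $\Gamma\ge1$ and $\bar\rho\in(0,1)$, there are constants $C_0,c>0$ with the following property. Whenever (1.4) holds, there is a normalized $P_*(\kappa)$-matrix LCP of order $n$ such that:*

*(i) Every trajectory that ends at a point with $x^Ts/n\le\epsilon$ contains at least $c\,\kappa^{3/2}nL$ short steps.*

*(ii) If all short steps of such a trajectory are $\sigma$-steps for some $\sigma\in(0,1]$, then their number is at least $c\,\sigma\kappa^3n^2L$.*

**Proof.** Take the normalized problem of Section 4. At the last point of the trajectory, $\tau\le\Gamma x^Ts/n\le\Gamma\epsilon$. Hence the trajectory crosses all the $H\ge cL$ disjoint intervals (4.9). On each of them the oscillation is at least $V\ge cK^{3/2}n$, and $V\ge2J+4$ if $C_0$ is large. Apply Lemma 2.3 to each interval and add the results. $\square$

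For the algorithm of Potra and Sheng the upper and lower bounds meet.

**Corollary 5.2** *Fix the parameters of the algorithm of Section 2, and let $\lambda$ be given by (2.3). Under (1.4), its worst-case number of iterations on normalized $P_*(\kappa)$-matrix problems of order $n$ is*

$$\Theta\bigl((1+\kappa)^2nL\bigr).$$

*The constants do not depend on $I$.*

**Proof.** The upper bound is contained in Lemma 2.1, because $L\ge\ln n$. The same lemma and (2.3) show that $1-\lambda\ge c/(Kn)$ in every main safe step. Hence all short steps are $\sigma$-steps with $\sigma=c/(Kn)$. Each iteration contains at most one of them, and Theorem 5.1(ii) gives the lower bound. $\square$

The algorithm is also defined for other choices of $\lambda$. The next result shows that keeping $\lambda$ close to one, as (2.3) does when $Z$ is large, saves a true factor of order $\kappa n$.

**Corollary 5.3** *Assume (1.4), and let the main safe steps use $\lambda=1-\sigma$, where $1/(Kn)\le\sigma\le1/2$. Then the worst-case number of iterations on normalized $P_*(\kappa)$-matrix problems of order $n$ is $\Theta(\sigma\kappa^3n^2L)$. For any fixed $\lambda\in(0,1)$ it is $\Theta(\kappa^3n^2L)$, with constants depending also on $\lambda$.*

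**Proof.** The lower bounds follow from Theorem 5.1(ii) with $\sigma=1-\lambda$. By Lemma 2.1, a main safe step gives $\tau_+/\tau\le1-c/(\sigma K^3n^2)$, while a fast step gives $\tau_+/\tau\le\rho$. Since $x^Ts/n\le\Gamma\tau$ and $\|r\|\le3\sqrt n\,\tau$, the upper bounds follow. $\square$

## 6 Small Values of $\kappa$

Condition (1.4) excludes monotone problems. For them a simpler example suffices, because one large component of the path already forces (2.3) to choose $\lambda$ close to one. Large components also underlie the example of Gu and Roos [3]. Here they must recur on $\Omega(L)$ intervals, and long steps must be ruled out.

**Theorem 6.1** *Fix the parameters of the algorithm of Section 2, and let $\lambda$ be given by (2.3). There are constants $C_0,c>0$ such that, for all $\kappa\ge0$ and $C_0\Lambda\le L\le n/C_0$, the algorithm takes at least $cKnL$ iterations on some normalized $P_*(\kappa)$-matrix LCP of order $n$.*

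**Proof.** Keep the supply block, now with $n_0=n-2H$. Replace the $l$-th counter and folding block by a single variable $y_l$, with

$$\bar y_l=(T_l/G)\,y_l+t-4T_l+8T_lg_l,\qquad G=\frac{Kn}{2048\,\Gamma}.$$

Its product is at least $-16\,GT_l\dot g_l^2$. By (4.4),

$$\dot x^TM\dot x\ge(1-K/4)\,U\ge-4\kappa\Pi.$$

Thus $M$ is a $P_*(\kappa)$-matrix, and $x^*=0$ is a solution. Choose $Q$ and $H$ as in Section 4 and apply Lemma 3.2. Then $n_0\ge n/2$, and (4.9), (4.10) and Lemma 4.3 remain valid.

Let $T=T_l$ and $t\in[T,2T]$. For large $C_0$ we have $|g_l|\le1/16$, so $\bar y_l\ge-1/n$ implies $y_l\ge G$. By (3.5), the corresponding component of $s-Mx-q$ is at least $t$. In the original variables $Z=\|X^{1/2}S^{-1/2}(s-Mx-q)\|/\sqrt t$. Hence $Z\ge G/\sqrt\Gamma$, and by (2.3) a main safe step starting in this interval satisfies

$$\tau_+/\tau\ge1-C/(Kn).\tag{6.1}$$

Let $\rho'=\max\{\bar\rho,0.9\}$. We claim that no step contains two points whose parameters $t$ and $\rho't$ both lie in $[T,2T]$. Otherwise, apply the norm bound in (2.1) at these two points and at their midpoint. Since $n_0\ge n/2$, there is a variable $u_j$ whose complementarity product has relative error at most $\beta_{\max}\sqrt{6/n}$ at all three points. By (4.10), at each of them $u_j$ equals the square root of the parameter, up to a factor $1+O(n^{-1/2})$. But $u_j$ is affine along the step, so

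$$\sqrt{\frac{1+\rho'}2}=\frac{1+\sqrt{\rho'}}2+O(n^{-1/2}).$$

For large $n$ this contradicts the strict concavity of the square root.

By the claim, some step ends in $[1.8T,2T]$, and every step starting in $[1.2T,2T]$ is short. Such steps are main safe steps. By (6.1), at least $cKn$ of them are needed to bring $t$ below $1.2T$. Summing over the $H\ge cL$ intervals completes the proof. $\square$

Together with Lemma 2.1, this settles the monotone case in the stated range of $L$.

**Corollary 6.2** *For $C_0\ln n\le L\le n/C_0$, the worst-case number of iterations of the algorithm with the rule (2.3) on normalized monotone problems of order $n$ is $\Theta(nL)$.*

## 7 Concluding Remarks

- For $n$ and $L$ as in (1.4), the bound $O((1+\kappa)^2nL)$ of [8] is sharp up to a constant when $\kappa$ is bounded and when $\kappa\ge C_0\Lambda^9$. For the remaining values of $\kappa$, Theorem 6.1 gives sharpness only up to a factor $O(\Lambda^9)$.
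- Here $L$ measures accuracy and is not the length of the input. The hard problem depends on $L$, so there is no conflict with the local convergence results of [8].
- The lower bound in Corollary 5.2 uses only the neighborhood $\mathcal W$ and inequality (2.4). It cannot be avoided by another line search within $\mathcal W$, by a larger fixed $\beta_{\max}$, or by a larger $I$.
- Pure centering steps and higher-order directions need not satisfy (2.4). For trajectories that use them we prove only the bound $\Omega(\kappa^{3/2}nL)$, under (1.4). This already shows that the $\sqrt{1+\kappa}$ dependence of [6] cannot be achieved by trajectories in $\mathcal W$ from every "big M" starting point.
- The bounds concern methods that follow the infeasible central path of the given problem. They do not apply to methods that first embed it in a problem with a known feasible point.
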